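\documentclass[reqno,11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=2.4cm]{geometry}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\dd}{\mathrm d}
\newcommand{\ee}{\mathrm e}
\newcommand{\one}{\boldsymbol 1}
\newcommand{\step}[1]{\par\medskip\noindent{\it $\circ$ #1.}}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\allowdisplaybreaks

\begin{document}

\title{Queues on dynamically evolving graphs of unbounded size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper studies infinite-server queues on a graph whose links fail and recover. A functional central limit theorem is known for a fixed graph with accelerated links. We let the graph, its size and its rates vary. We assume bounded service rates, a finite time horizon, an empty or Poisson initial population, and links that switch in independent stationary two-state blocks. We obtain: (a)~bounds on all cumulants, with constants that do not depend on the network; (b)~a functional central limit theorem for bounded linear statistics of the queue lengths and the link traffic, valid when an explicit variance scale diverges and a Lindeberg condition holds; (c)~conditions under which the limit is of Ornstein--Uhlenbeck type and the fluid approximation can serve as centering. The Lindeberg condition does not require fast links, and it is necessary under a non-degeneracy assumption. The conditions in (c) are sharp for a symmetric loss network on a regular graph. In that example, with fixed degree, load $N$ per node and switching rate $N^\alpha$, the known approximation remains valid precisely when the number of nodes is $o(N^{\max\{\alpha,2\alpha-1\}})$.
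\end{abstract}

\maketitle

\section{Introduction}

Diffusion approximations for queueing networks are usually derived by letting the traffic grow while the topology is held fixed. Communication and transport networks are often large in another sense. They have many nodes and many unreliable links, and an outage need not be short compared with a service time. The aim of this paper is to find out when such a network has Gaussian fluctuations, and up to what size the fixed-network approximation can be trusted.

We work with the model of Mandjes, Starreveld and Bekker \cite{MSB}. Clients enter according to Poisson processes, stay at each node for an exponential time, and then leave or try to cross a link. The links are grouped into blocks, which go up and down independently of each other. A client who finds a link down is lost or stays where it is. The limit theorem of \cite[Section 4]{MSB} concerns a fixed graph, with arrival rates multiplied by $N$ and switching rates by $N^\alpha$, where $\alpha>0$. It states that the queue lengths, centered at the fluid limit and suitably normalized, converge to an Ornstein--Uhlenbeck process. A complete proof was given by Jansen, Mandjes, De Turck and Wittevrongel \cite{JMTW}. They allow more general modulation and initial conditions, but also keep the network and the background chain fixed, up to the speed of the latter.

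Here we consider general sequences of networks, with bounded service rates, stationary links and an empty or Poisson initial population, on a finite time interval. Let $\Lambda$ be the total nominal load. For block $k$, let $F_k$ be its nominal traffic rate, $\tau_k$ its correlation time (truncated at order one), and $p_k$ the probability of its less likely state; Section 2 has the definitions. The scale $\sigma$ of the fluctuations is given by
\[
\sigma^2=\Lambda+\sum_k p_k\tau_kF_k^2,
\]
and we assume $\sigma\to\infty$. Roughly $\tau_kF_k$ clients are affected by one excursion of block $k$ to its less likely state. This suggests the Lindeberg condition
\begin{equation}\label{LIND}
\frac1{\sigma^2}\sum_k p_k\tau_kF_k^2\,1_{\{\tau_kF_k>\varepsilon\sigma\}}\to0\qquad\text{for every }\varepsilon>0.
\end{equation}
Our results concern linear statistics, with bounded coefficients, of the queue lengths and of the numbers of transfers, losses and retries on the links.
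\begin{itemize}
\item[$\circ$] We first bound all their cumulants, with constants that depend on the time horizon only (Proposition \ref{PCUM}).
\item[$\circ$] Under \eqref{LIND} these statistics, centered at their means and divided by $\sigma$, obey a functional central limit theorem. The links may be slow or even frozen. If the actual loads are comparable to the nominal ones, then \eqref{LIND} is also necessary (Proposition \ref{PFCLT}).
\item[$\circ$] The limit is of Ornstein--Uhlenbeck type if moreover a parameter $\theta$ tends to zero. This happens when the links are fast, but also when each block carries a small share of the traffic of each node; in the latter case the driving noise need not be white. A further condition permits centering at the fluid approximation (Proposition \ref{POU}). The theorem of \cite{MSB} is a special case.
\item[$\circ$] For a symmetric loss network on a regular graph, both additional conditions are necessary as well as sufficient (Proposition \ref{PREG}). Thus a large network can be Gaussian while the Ornstein--Uhlenbeck variance is wrong, and that variance can be right while the fluid centering is wrong.
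\end{itemize}

Diffusion limits for a single Markov-modulated infinite-server queue were obtained in \cite{AND,BKM}. For queueing networks of growing size there are fluid limits, on static dense graphs \cite{CPW} and, for load balancing, on dynamic sparse graphs \cite{GBL}. A central limit theorem for one walker on dynamical percolation is proved in \cite{PSS}, and \cite{JRS} treats independent particles in a space-time random environment on the lattice. That long, rare interruptions can lead to non-Gaussian limits is known for single-server networks \cite{CW}. We know of no earlier fluctuation result for the model of \cite{MSB} with a growing number of nodes.

The number of background states is exponential in the number of blocks, so we do not work with the deviation matrix. We start from the familiar fact that, given the environment, the clients' paths form a Poisson process \cite{MW,DAU}. Cumulants are then bounded by counting spanning trees. The combinatorial step is that of F\'eray, M\'eliot and Nikeghbali \cite[Section 9]{FMN} for dependency graphs, and F\'eray \cite{FER} has related bounds, order by order, for a fixed Markov chain. What we add is a coupling that produces a random dependency graph and gives bounds uniform in all parameters. Tightness comes from the maximal inequality of Newman and Wright \cite{NW} for associated variables.

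Section 2 sets up the model. Section 3 contains the estimates for a single network, and Section 4 the limit theorems. Section 5 treats general Markovian links, Section 6 gives examples, and Section 7 lists open questions. Each proposition is stated at the end of the argument that proves it.

\section{Model description}

We describe the dynamics first, and then the parameters that enter our bounds.

Clients enter node $i\in\{1,\ldots,n\}$ at Poisson rate $\lambda_i$. A client at node $i$ \emph{exits} at rate $\mu_{i0}$, and makes an \emph{attempt} on the link $(i,j)$ at rate $\mu_{ij}$, where $\mu_{ii}=0$. If the link is up, the result is a \emph{transfer} to $j$. If it is down, the result is a \emph{loss} with probability $f_{ij}$, and otherwise a \emph{retry}, which leaves the client at $i$. Exits, transfers, losses and retries are called \emph{events}; the type of an event includes its node or link. The case $f_{ij}\equiv1$ is the \emph{loss model}. We observe the network on $[0,T]$, and choose the time unit such that $T\geqslant1$ and
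\[
\mu_i:=\sum_{j=0}^n\mu_{ij}\leqslant1\qquad(i=1,\ldots,n).
\]

The ordered pairs $(i,j)$ are partitioned into blocks $A_1,\ldots,A_K$. A bidirectional link is obtained by putting $(i,j)$ and $(j,i)$ in the same block. The links of $A_k$ are up when $X_k(t)=1$. The $X_k$ are independent stationary Markov chains on $\{0,1\}$: at rate $q_k\geqslant0$, the state of $X_k$ is redrawn from the Bernoulli law with mean $\pi_k\in[0,1]$. So the repair rate is $q_k\pi_k$ and the failure rate is $q_k(1-\pi_k)$. Put
\[
p_k:=\min\{\pi_k,1-\pi_k\},\qquad \tau_k:=\frac1{1+q_k}.
\]
Let $Z_k:=X_k$ if $\pi_k<\frac12$, and $Z_k:=1-X_k$ otherwise, so that $\E Z_k(t)=p_k$.

The row vector of queue lengths is $M(t)$. The $M_i(0)$ are Poisson with means $\varrho_i(0)\geqslant0$, independent of each other and of everything else.

We fix a vector $a$ of positive \emph{nominal loads}, by which we mean that
\begin{equation}\label{ENV}
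\varrho_j(0)\leqslant a_j,\qquad \lambda_j+\sum_{i=1}^na_i\mu_{ij}\leqslant a_j\qquad(j=1,\ldots,n).
\end{equation}
For an irreducible open network that starts empty, one can take the stationary mean queue lengths with all links up, as these solve $\lambda_j+\sum_ia_i\mu_{ij}=\mu_ja_j$. Define
\[
F_k:=\sum_{(i,j)\in A_k}a_i\mu_{ij},\qquad \Lambda:=\sum_ia_i,\qquad V:=\sum_kp_k\tau_kF_k^2,\qquad\sigma^2:=\Lambda+V.
\]
Let $F_{k,i}$ be the part of the sum $F_k$ that comes from links starting or ending at $i$, and set
\[
b:=1+\max_k\tau_kF_k1_{\{p_k>0\}},\qquad \theta:=\max_{k,i}\frac{\tau_kF_{k,i}}{a_i}.
\]
Note that $\sum_kF_k\leqslant\Lambda$ and $\theta\leqslant2\max_k\tau_k\leqslant 2$.

Give a weight in $[-1,1]$ to each type of event and to entry at each node, where initial clients count as entering at time $0$. The total weight $H(t)$ collected by all clients in $[0,t]$ is called an \emph{observable}. Examples are the number of lost clients, and $M(t)g$ for any column vector $g\in[0,1]^n$. We write $H(I):=H(t)-H(s)$ and $|I|:=t-s$ if $I=(s,t]$, and $H(I):=H(t)$ and $|I|:=1+t$ if $I=[0,t]$.

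For $x\in[0,1]^K$, let $R(x)$ be the $n\times n$ matrix with entries
\[
R(x)_{ij}=\mu_{ij}x_{k(i,j)}\quad(j\ne i),\qquad R(x)_{ii}=-\mu_{i0}-\sum_{j\geqslant1,\,j\neq i}\mu_{ij}\big(x_{k(i,j)}+f_{ij}(1-x_{k(i,j)})\big),
\]
where $k(i,j)$ is the block of $(i,j)$. It is affine in $x$, say $R(x)=\bar R+\sum_k(x_k-\pi_k)R_k$. The \emph{fluid approximation} $\varrho$ solves $\varrho'=\lambda+\varrho\bar R$. By \eqref{ENV}, $\varrho(t)\leqslant\ee^ta$.

Throughout, $C$ and $c$ are positive constants that may change from line to line. They depend on $T$ and on constants named in the hypotheses, but never on the network.

\section{Prelimit results}

In this section the network is fixed. We represent it by a Poisson process, bound its cumulants, and then compare its first two moments with those of a linearized system.

\subsection{Poisson representation}

The \emph{itinerary} $\gamma$ of a client consists of its node $i$ and time $s_0$ of entry, and the types and times $s_1<\cdots<s_L\leqslant T$ of its events. Assign the nominal rates $\mu_{i0}$, $\mu_{ij}$, $f_{ij}\mu_{ij}$ and $(1-f_{ij})\mu_{ij}$ to exits, transfers, losses and retries, respectively. Define a measure on itineraries by
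\[
\nu(\dd\gamma):=\big(\varrho_i(0)\delta_0(\dd s_0)+\lambda_i\dd s_0\big)\,\exp\Big(-\int\mu_{\gamma(u)}\dd u\Big)\prod_{r=1}^L(\text{nominal rate of event }r)\,\dd s_r .
\]
Here $\gamma(u)$ is the client's position, and the integral runs over the part of $[0,T]$ spent in the network.

An attempt $e$ has a block $k(e)$ and a time $s(e)$. For a measurable path $x:[0,T]\to[0,1]^K$ put $x_e:=x_{k(e)}(s(e))$ and
\[
W_\gamma(x):=\prod_{\text{transfers }e}x_e\prod_{\text{losses and retries }e}(1-x_e).
\]
Suppose that an attempt on block $k$ at time $s$ succeeds with probability $x_k(s)$, independently of all else. Clients then move independently, and at node $i$ they experience events at total rate $\mu_i$, whatever $x$ is. Their itineraries therefore form a Poisson process with intensity $W_\gamma(x)\nu(\dd\gamma)$. For $x=X$ the factor $W_\gamma$ is $0$ or $1$. So we may take a Poisson process $\Pi$ with intensity $\nu$, independent of $X$, and realize all observables as
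\begin{equation}\label{REP}
H(I)=\sum_{\gamma\in\Pi}W_\gamma(X)\varphi_I(\gamma).
\end{equation}
Here $\varphi_I(\gamma)$ is the weight collected by $\gamma$ during $I$. We have $|\varphi_I|\leqslant L+1$, and $\varphi_I(\gamma)=0$ unless $\gamma$ \emph{meets} $I$, that is, unless one of $s_0,\ldots,s_L$ lies in $I$.

To estimate a $\nu$-integral, we drop the exponential factor and bound $\varrho_i(0)$ and $\lambda_i$ by $a_i$. For given $L$, what remains is a sum over entry nodes and event types, times an integral over times. We use four rules.
\begin{itemize}
\item[(R1)] The sum is at most $2^L\Lambda$. If event $r$ must be an attempt on block $k$, it is at most $2^LF_k$.
\item[(R2)] If event $r$ must be on block $k$ and another event $r'$ on block $l$, the sum is at most $2^LF_k\theta/\tau_l$.
\item[(R3)] Suppose event $r$ must be on block $k$, and two distinct events $r',r''$ on block $l$. After multiplying by $\tau_l$ and summing over $l$, the sum is at most $2^L\theta F_k$.
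\item[(R4)] The time integral is at most $C^{L+1}/L!$. This bound gains a factor $|I|$ if $\gamma$ must meet $I$. If instead one or two specified event times are confined to windows, it gains the product of the window lengths.
\end{itemize}
To verify these, let $J_{ij}$ be the total nominal rate of the event types leading from $i$ to $j$. The index $0$ stands for the outside; row $0$ is zero and $a_0:=0$. Let $J^{(k)}$ be the contribution of the attempts on block $k$. The sum in question is $aJ^L\one$, with the $r$-th factor replaced by $J^{(k)}$ if event $r$ must be on block $k$. By \eqref{ENV} and the definition of $\theta$, for $j\geqslant1$,
\[
J\one\leqslant2\cdot\one,\quad (aJ)_j\leqslant2a_j,\quad aJ^{(k)}\one=2F_k,\quad J^{(l)}\one\leqslant\frac{2\theta}{\tau_l}\one,\quad (aJ^{(l)})_j\leqslant\frac\theta{\tau_l}a_j .
\]
Removing factors from both ends of the product gives (R1) and (R2). If $r\in\{r',r''\}$, then (R3) follows from (R2). Otherwise one of $r',r''$ is the smallest or the largest of the three indices. Remove factors from that end up to and including this one, which yields $\theta/\tau_l$, and apply $\sum_lJ^{(l)}\leqslant J$ to the other.

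Rule (R4) holds because $j$ ordered times in $[0,T]$ have volume $T^j/j!$. One of the windows may be centered at another event time of $\gamma$; the time confined to that window is then integrated first. Thanks to the factor $1/L!$, any weight that grows exponentially in $L$ is summable.

\subsection{Cumulants}\label{SCUM}

Call $\psi(\gamma,X)$ \emph{local of size} $\beta$ if $|\psi|\leqslant\beta^{L+1}$ and $\psi$ depends on $X$ only through the values $X_e$ at the attempts of $\gamma$. Let $\psi_1,\ldots,\psi_m$ be such functions, with $m\geqslant2$, and suppose that $\psi_1$ vanishes unless $\gamma$ meets $I$. With $\kappa$ denoting the joint cumulant, multilinearity gives
\begin{equation}\label{MULT}
\kappa\Big(\int\psi_1\dd\nu,\ldots,\int\psi_m\dd\nu\Big)=\int\kappa\big(\psi_1(\gamma_1,X),\ldots,\psi_m(\gamma_m,X)\big)\prod_{v=1}^m\nu(\dd\gamma_v).
\end{equation}

\step{A coupling} Fix $\gamma_1,\ldots,\gamma_m$, with $L_1,\ldots,L_m$ events. Outside a null set, all their attempt times are distinct. Give each attempt $e$ a standard exponential mark $\epsilon_e$ and a Bernoulli mark $\xi_e$ with mean $p_{k(e)}$, all independent. Two attempts $e',e$ on the same block $k$, with $s(e')<s(e)$, are \emph{close} if $q_k(s(e)-s(e'))<\epsilon_e$. With $w_e:=T+\epsilon_e\geqslant1$, closeness implies
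\begin{equation}\label{WIN}
|s(e)-s(e')|\leqslant\tau_kw_ew_{e'}.
\end{equation}

For $A\subseteq\{1,\ldots,m\}$, go through the attempts of the $\gamma_v$, $v\in A$, in chronological order. If $e$ is close to its immediate predecessor $e'$ on the same block among these attempts, put $z^A_e:=z^A_{e'}$. In all other cases put $z_e^A:=\xi_e$. Over a time $t$, the chain $Z_k$ keeps its value with probability $\ee^{-q_kt}$ and is otherwise redrawn. Hence $(z^A_e)$ has the law of $(Z_{k(e)}(s(e)))$.

Let $\Psi(A)$ be the product of the $\psi_v(\gamma_v,\cdot)$, $v\in A$, evaluated at the link states described by $z^A$. Then $\E\Psi(A)=\E\prod_{v\in A}\psi_v(\gamma_v,X)$. Disjoint sets $A$ use disjoint marks, so the corresponding $\Psi(A)$ are independent. The moment formula for cumulants thus reads
\begin{equation}\label{URS}
\kappa\big(\psi_1(\gamma_1,X),\ldots,\psi_m(\gamma_m,X)\big)=\E\sum_P(-1)^{|P|-1}(|P|-1)!\prod_{A\in P}\Psi(A),
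\end{equation}
where $P$ runs over the partitions of $\{1,\ldots,m\}$.

Call a block \emph{active} if $\xi_e=1$ for at least one attempt on it. Define a random graph $\Gamma$ on $\{1,\ldots,m\}$ by joining $v\neq v'$ if an attempt of $\gamma_v$ and an attempt of $\gamma_{v'}$ are close and lie on an active block. If $A$ and $A'$ are disjoint and not joined by an edge, then
\begin{equation}\label{FACT}
\Psi(A\cup A')=\Psi(A)\Psi(A').
\end{equation}
Indeed, on an inactive block all $z$-values are $0$. On an active block, take an attempt $e$ belonging to $A$. Either its predecessor in $A\cup A'$ is the same as in $A$, or that predecessor belongs to $A'$. In the second case $e$ is not close to it, hence not close to any earlier attempt, and $e$ receives $\xi_e$ in both constructions. By induction $z^{A\cup A'}_e=z^A_e$, and likewise for $A'$.

\step{Spanning trees} This step follows \cite[Section 9]{FMN}. Split each part of $P$ into its connected components in $\Gamma$. This gives a partition $P'$ into connected sets, and by \eqref{FACT} the product in \eqref{URS} does not change. Let $\Gamma/P'$ be the simple graph obtained by contracting the parts of $P'$. The $P$ that lead to a given $P'$ correspond to the partitions of $\Gamma/P'$ into independent sets. The sum of $(-1)^{|P|-1}(|P|-1)!$ over them is the linear coefficient of $\sum_Px(x-1)\cdots(x-|P|+1)$, which is the chromatic polynomial of $\Gamma/P'$. By deletion and contraction, the modulus of this coefficient is at most the number of spanning trees of $\Gamma/P'$.

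Given $P'$ and such a tree, choose a spanning tree within each part, mark its edges, and lift the tree of $\Gamma/P'$ to $\Gamma$. This is an injection into the spanning trees of $\Gamma$ with a marked set of edges. Consequently the modulus of \eqref{URS} is at most
\begin{equation}\label{TREE}
2^{m-1}\prod_{v=1}^m\beta^{L_v+1}\sum_{\mathcal T}\Pp(\mathcal T\subseteq\Gamma),
\end{equation}
where $\mathcal T$ runs over the trees on $\{1,\ldots,m\}$.

\step{Integration} Fix $\mathcal T$, with degrees $d_v$, and a neighbor $v^*$ of vertex $1$. Given the marks $\epsilon$, block $k$ is active with probability at most $p_k2^{L_1+\cdots+L_m}$. So the conditional probability of $\mathcal T\subseteq\Gamma$ is at most
\[
2^{L_1+\cdots+L_m}\sum_{\substack{e\in\gamma_1,\ e'\in\gamma_{v^*}\\ \text{close}}}p_{k(e)}\prod_{\substack{\{v,v'\}\in\mathcal T\\ \{v,v'\}\ne\{1,v^*\}}}1\{\gamma_v,\gamma_{v'}\text{ have a close pair on a block with }p_k>0\}.
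\]
Let $\hat\nu$ be the measure $(2\beta)^{L+1}\nu$ combined with the law of the marks $\epsilon$, and put $w(\gamma):=\sum_{e\in\gamma}w_e$. Since $\E\,w_e\ee^{w_e/2}<\infty$, it follows from \eqref{WIN}, (R1) and (R4) that, for any given marked attempt $e$ on block $k$,
\begin{equation}\label{LEAF}
\int\ee^{w(\gamma)/2}\,\#\{e'\in\gamma:e'\text{ close to }e\}\,\hat\nu(\dd\gamma)\leqslant C\tau_kF_kw_e.
\end{equation}

Integrate out the vertices other than $1$ and $v^*$, starting at the leaves. By \eqref{LEAF}, each of them passes a factor $Cb\,w(\gamma_v)$ to its parent $v$. Vertex $v$ receives $d_v-1$ such factors, and we absorb them through
\[
w^{d_v-1}\leqslant2^{d_v-1}(d_v-1)!\,\ee^{w/2}.
\]
Next integrate out $\gamma_{v^*}$ by \eqref{LEAF}, which leaves $C\sum_{e\in\gamma_1}p_{k(e)}\tau_{k(e)}F_{k(e)}w_e$. Finally integrate over the $\gamma_1$ that meet $I$; by (R1) and (R4) this gives $C|I|V$. The contribution of $\mathcal T$ to \eqref{MULT} is thus at most $C^m|I|Vb^{m-2}\prod_v(d_v-1)!$. There are $(m-2)!/\prod_v(d_v-1)!$ trees with given degrees, and at most $4^m$ degree sequences. Hence
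\begin{equation}\label{ENVCUM}
\Big|\kappa\Big(\int\psi_1\dd\nu,\ldots,\int\psi_m\dd\nu\Big)\Big|\leqslant m!\,C^m|I|\,Vb^{m-2}.
\end{equation}

\step{The Poisson layer} Given $X$, the joint cumulant of several sums $\sum_{\gamma\in\Pi}\psi_v(\gamma,X)$ is the $\nu$-integral of the product of the $\psi_v$. The law of total cumulance \cite{BRI} therefore gives
\begin{equation}\label{TOT}
\kappa\Big(\sum_\Pi\psi_1,\ldots,\sum_\Pi\psi_r\Big)=\sum_P\kappa\Big(\int\prod_{v\in A}\psi_v\,\dd\nu:A\in P\Big),
\end{equation}
with $P$ running over the partitions of $\{1,\ldots,r\}$. The products are local of size $\beta^r$ (we may take $\beta\geqslant1$). The term with one part is at most $C_r|I|\Lambda$ by (R1) and (R4), and the other terms are covered by \eqref{ENVCUM}.

For $\psi_v=W_\gamma\varphi_I$ we can also control the dependence on $r$. In this case $\psi_v^j/j!$ is local of size $\ee$ for every $j\geqslant1$. Moreover, the sum of $m!\prod_{A\in P}|A|!$ over the partitions with $m$ parts equals $r!\binom{r-1}{m-1}$. Using $b\geqslant1$, we have proved the following.

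\begin{proposition}\label{PCUM}
Let $r\geqslant2$.
\begin{itemize}
\item[(i)] If $\psi_1,\ldots,\psi_r$ are local of size $\beta$ and vanish unless $\gamma$ meets $I$, then the modulus of \eqref{TOT} is at most $C_r|I|\sigma^2b^{r-2}$, where $C_r$ depends on $r$, $\beta$ and $T$ only.
\item[(ii)] The $r$-th cumulant of any observable satisfies
\[
|\kappa_r(H(I))|\leqslant r!\,C^r|I|\,\sigma^2b^{r-2},
\]
where $C$ depends on $T$ only.
\end{itemize}
\end{proposition}

\begin{remark}
If a standardized variable satisfies $|\kappa_r|\leqslant r!/D^{r-2}$ for all $r\geqslant3$, then its Kolmogorov distance to the standard normal law is at most an absolute constant times $1/D$ \cite[Corollary 2.1]{SS}. As $\Var H(t)\leqslant C\sigma^2$, part (ii) gives for $H(t)$ the Berry--Esseen bound $Cb\sigma^2/(\Var H(t))^{3/2}$.\hfill$\Diamond$
\end{remark}

\subsection{First and second moments}

Fix $t\leqslant T$ and $g\in[0,1]^n$. Let $\varphi(\gamma):=g_{\gamma(t)}$, or $0$ if the client is not present at time $t$. Then $\int\varphi W_\gamma(x)\dd\nu=y(t)g$, where $y'=\lambda+yR(x)$ and $y(0)=\varrho(0)$. In particular,
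\[
\Theta:=\int\varphi W_\gamma(X)\dd\nu=\E[M(t)g\,|\,X],\qquad \int\varphi W_\gamma(\pi)\dd\nu=\varrho(t)g.
\]
The function $W_\gamma$ is affine in each $x_e$. Its linear part at $\pi$ is $W^{\rm lin}_\gamma:=\sum_e\partial_eW_\gamma(\pi)(X_e-\pi_{k(e)})$. Differentiating both expressions for $y(t)g$ at $\pi$ in the direction $X-\pi$, we find
\begin{equation}\label{LIN}
\Theta^{\rm lin}:=\int\varphi W_\gamma^{\rm lin}\dd\nu=\sum_k\int_0^tr_k(u)(X_k(u)-\pi_k)\dd u,\qquad r_k(u):=\varrho(u)R_k\ee^{\bar R(t-u)}g.
\end{equation}
Since $|r_k|\leqslant CF_k$, we have $\Var\Theta^{\rm lin}\leqslant CV$.

For the mean, use the coupling of Section \ref{SCUM} with a single itinerary. All $z_e$ equal $\xi_e$ unless $\gamma$ contains a close pair on an active block, and $W_\gamma$ evaluated at the marks $\xi$ has mean $W_\gamma(\pi)$. So
\[
|\E W_\gamma(X)-W_\gamma(\pi)|\leqslant\E\sum_{\text{close pairs }\{e,e'\}\text{ in }\gamma}Lp_{k(e)}.
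\]
By \eqref{WIN}, (R2) and (R4), block $k$ contributes at most $Cp_k\theta F_k$ to the $\nu$-integral of this expression.

For the variance, use the coupling with $m=2$ and $\psi_1=\psi_2=\varphi\,(W_\gamma-W_\gamma^{\rm lin})$. This function is bounded by $L+1$, is affine in each $X_e$, and has zero gradient at $\pi$. Let $D$ be the conditional mean of $\Psi(\{1,2\})-\Psi(\{1\})\Psi(\{2\})$ given the marks $\epsilon$. By \eqref{FACT},
\begin{equation}\label{DB}
|D|\leqslant C^{L_1+L_2+1}\sum_{e\in\gamma_1,\ e'\in\gamma_2\ \text{close}}p_{k(e)}.
\end{equation}
Suppose that one such pair $e,e'$ is the only close pair among all attempts of $\gamma_1$ and $\gamma_2$. Then $D$ is the covariance of two multi-affine functions of independent Bernoulli variables that have exactly one variable in common. This is a multiple of $\partial_e\psi_1(\pi)\,\partial_{e'}\psi_2(\pi)=0$.

We may therefore multiply each term of \eqref{DB} by the number of other close pairs. Such a pair, on block $l$ say, contains an attempt $e''\notin\{e,e'\}$. By symmetry we may assume $e''\in\gamma_1$. Write $k=k(e)$, and integrate over $\gamma_1$ with $\gamma_2$ fixed. By \eqref{WIN}, the times of $e$ and $e''$ lie in windows whose lengths are $\tau_k$ and $\tau_l$, up to factors polynomial in the marks.

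If the partner of $e''$ belongs to $\gamma_2$, then it determines $l$, and (R2) gives a factor $\tau_k\tau_lF_k\theta/\tau_l=\theta\tau_kF_k$. If the partner belongs to $\gamma_1$, then (R3) gives the same factor. In both cases, integration over $\gamma_2$ adds a factor $F_k$ by (R1). Multiplying by $p_k$ and summing over $k$ gives $C\theta V$.

\begin{proposition}\label{PLIN}
Uniformly in $t\leqslant T$ and $g\in[0,1]^n$,
\[
|\E M(t)g-\varrho(t)g|\leqslant\int|\E W_\gamma(X)-W_\gamma(\pi)|\,\dd\nu\leqslant C\theta\sum_kp_kF_k,\qquad \Var(\Theta-\Theta^{\rm lin})\leqslant C\theta V.
\]
\end{proposition}

\section{Scaling limit: functional central limit theorem}

We now take a sequence of networks as in Section 2, indexed by $N$. The horizon $T$ is fixed and $\sigma\to\infty$. Everything else, including $n$, $K$ and the weights of the observables, may depend on $N$; we suppress this in the notation.

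Let $H$ be a vector of a fixed number of observables. Put $\tilde H:=(H-\E H)/\sigma$, and let $G$ be the centered Gaussian process with the same covariance function. For two sequences of processes, we write $\tilde H\approx G$ if both are tight in the Skorokhod space on $[0,T]$, all their limit points are continuous, and the Prokhorov distance between their laws tends to $0$. In that case $\tilde H$ converges weakly as soon as its covariance function converges.

By Proposition \ref{PCUM}, an increment of $G$ over a time $\delta$ has variance at most $C\delta$, and $G(0)$ has bounded variance. So $G$ is tight in the space of continuous paths. In the next three steps we assume \eqref{LIND} and prove that $\tilde H\approx G$.

\step{Removing the large blocks} Choose $\varepsilon_N\to0$ so slowly that the left-hand side $\eta_N$ of \eqref{LIND}, taken at $\varepsilon=\varepsilon_N$, is $o(\varepsilon_N)$. Let $\mathcal K:=\{k:\tau_kF_k>\varepsilon_N\sigma\}$. Then
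\[
\sum_{k\in\mathcal K}p_kF_k\leqslant\eta_N\sigma/\varepsilon_N=o(\sigma).
\]
Let $H^\circ$ be given by \eqref{REP} with $Z_k$ replaced by $0$ for $k\in\mathcal K$. This is an observable of a network with $p_k=0$ on $\mathcal K$, whose parameters satisfy $\sigma^\circ\leqslant\sigma$ and $b^\circ\leqslant1+\varepsilon_N\sigma=o(\sigma)$. In each coordinate,
\[
\sup_{t\leqslant T}|H(t)-H^\circ(t)|\leqslant\Delta:=\sum_{\gamma\in\Pi}(L+1)\sum_{e\in\gamma:\,k(e)\in\mathcal K}Z_{k(e)}(s(e)).
\]
By (R1) and (R4), $\E[\Delta\,|\,X]=\sum_{k\in\mathcal K}\int_0^Tu_k(s)Z_k(s)\dd s$, with deterministic functions $0\leqslant u_k\leqslant CF_k$. The same rules give $\E\Var(\Delta\,|\,X)\leqslant C\sum_{\mathcal K}p_kF_k$. Since the blocks are independent,
\[
\E\Delta^2\leqslant C\Big(\sum_{\mathcal K}p_kF_k\Big)^2+C\sum_{\mathcal K}p_k\tau_kF_k^2+C\sum_{\mathcal K}p_kF_k=o(\sigma^2).
\]
So $\tilde H$ and $\tilde H^\circ:=(H^\circ-\E H^\circ)/\sigma$ are uniformly close in $L^2$, and their covariances differ by $o(1)$.

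\step{Finite-dimensional distributions} By Proposition \ref{PCUM}(i), all joint cumulants of order $r\geqslant3$ of values of $\tilde H^\circ$ are $O((b^\circ/\sigma)^{r-2})$, and so tend to $0$. Along any subsequence on which $G$ converges, the covariances converge too. By the method of moments, the finite-dimensional distributions of $\tilde H^\circ$ and $G$ then have the same limits.

\step{Tightness} It suffices to treat one observable with nonnegative weights. For the truncated network, expand $W_\gamma$ into monomials in the variables $Z_{k(e)}(s(e))$. Write $W_\gamma=W_\gamma^+-W_\gamma^-$, where each of $W^\pm_\gamma$ is a sum of at most $2^L$ monomials with coefficient $1$. Accordingly, \eqref{REP} gives $H^\circ=H^+-H^-$. Let $Y$ be one of the processes $(H^\pm-\E H^\pm)/\sigma$. The functions $W^\pm_\gamma\varphi_I$ are local of size $4$, so Proposition \ref{PCUM}(i) with $r=2,4$ yields
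\begin{equation}\label{FOUR}
\E(Y(s+\delta)-Y(s))^4\leqslant C\big(\delta^2+\delta(b^\circ/\sigma)^2\big).
\end{equation}

The point of the decomposition is that every increment of $Y$ is an increasing function of $(\Pi,Z)$. Increasing square-integrable functions of finitely many increments are therefore positively correlated. To see this, condition on $\Pi$. Only finitely many values of $Z$ are then involved. They can be generated as increasing functions of independent uniform variables, because a two-state chain in continuous time is stochastically monotone. So the conditional covariance is nonnegative by Harris' inequality. The conditional means are increasing in $\Pi$, and square-integrable increasing functions of a Poisson process are positively correlated \cite[Theorem 20.4]{LP}.

We can now use the argument of \cite{NW}. Take $s=t_0<\cdots<t_m=s+\delta$ and $x>0$. Put $Y_j:=Y(t_j)-Y(s)$ and $\Omega_j:=\{\max_{i\leqslant j}Y_i\geqslant x\}$. Then
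\[
Y_m1_{\Omega_m}\geqslant x1_{\Omega_m}+\sum_{j<m}1_{\Omega_j}(Y_{j+1}-Y_j),
\]
and each term of the sum has nonnegative mean. H\"older's inequality gives $\Pp(\Omega_m)\leqslant\E Y_m^4/x^4$. The same holds for $-Y$. By \eqref{FOUR} and right continuity,
\[
\frac1\delta\,\Pp\Big(\sup_{s\leqslant t\leqslant s+\delta}|Y(t)-Y(s)|>x\Big)\leqslant\frac C{x^4}\big(\delta+(b^\circ/\sigma)^2\big).
\]
The right-hand side vanishes when first $N\to\infty$ and then $\delta\to0$. Also $Y(0)$ is bounded in $L^2$. Hence $Y$ is tight with continuous limit points \cite[Theorems 8.3 and 15.5]{BIL}. This completes the proof that $\tilde H\approx G$.

\step{Necessity} For a converse, the nominal loads must not overstate the actual ones. We call the sequence \emph{non-degenerate} if there is a $c_0>0$ such that, for all $N$ and $i$,
\begin{equation}\label{ND}
\E M_i(T/2)\geqslant c_0a_i\quad\text{and}\quad\varrho_i(T/2)\geqslant c_0a_i .
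\end{equation}
This holds, for instance, if $(\varrho_i(0)+\lambda_i)/a_i$ is bounded away from zero.

Assume \eqref{ND}, and suppose that \eqref{LIND} fails. Then there is an $\varepsilon>0$ such that, along a subsequence, the set $\mathcal K:=\{k:\tau_kF_k>\varepsilon\sigma\}$ satisfies
\begin{equation}\label{BIG}
\sum_{\mathcal K}p_k\tau_kF_k^2\geqslant\varepsilon\sigma^2,\qquad\sum_{\mathcal K}p_kF_k\leqslant\frac\sigma\varepsilon,\qquad\sum_{\mathcal K}\frac{p_k}{\tau_k}\leqslant\frac1{\varepsilon^2};
\end{equation}
the last two bounds follow from $V\leqslant\sigma^2$. Let $H_k$ count the attempts on block $k$ that find $Z_k=1$. Then $H:=\sum_{\mathcal K}H_k$ is an observable. It is nonnegative, and $\E H(T)\leqslant C\sum_{\mathcal K}p_kF_k$, so that
\begin{equation}\label{ONE}
\tilde H(T)\geqslant-C/\varepsilon .
\end{equation}
We show that its variance does not vanish. First, $H(T)=0$ if all $Z_k$, $k\in\mathcal K$, stay at $0$. Hence
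\[
\Pp(H(T)=0)\geqslant\prod_{\mathcal K}(1-p_k)\ee^{-q_kp_kT}\geqslant\ee^{-(2+T)/\varepsilon^2}.
\]

Next, consider the times at which clients make their first attempt on block $k$. This point process is independent of $X_k$; let $\zeta_k$ be its mean measure. By counting the clients present at time $T/2$ whose next event is an attempt on block $k$ before time $T$, we get $\zeta_k([0,T])\geqslant cF_k$ from \eqref{ND}. Since $\E[H_k(T)\,|\,X_k]\geqslant\int Z_k\dd\zeta_k$,
\[
\E H_k(T)^2\geqslant p_k\iint\ee^{-q_k|s-s'|}\zeta_k(\dd s)\zeta_k(\dd s')\geqslant cp_k\tau_kF_k^2 .
\]
For the last inequality, cut $[0,T]$ into $\lceil T/\tau_k\rceil$ equal intervals, keep the pairs $s,s'$ in a common interval, and apply Cauchy--Schwarz. Thus $\E H(T)^2\geqslant c\varepsilon\sigma^2$. Again by Cauchy--Schwarz, $\Var H(T)\geqslant\Pp(H(T)=0)\,\E H(T)^2$. So $\Var G(T)$ is bounded away from zero along the subsequence. In view of \eqref{ONE}, $\tilde H(T)$ and $G(T)$ cannot have a common limit there. We have arrived at our main result.

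\begin{proposition}\label{PFCLT}
Consider a sequence of networks as in Section 2, with $T$ fixed and $\sigma\to\infty$. If \eqref{LIND} holds, then $\tilde H\approx G$ for every sequence of vectors of observables of fixed dimension. If the networks satisfy \eqref{ND}, then this conclusion is equivalent to \eqref{LIND}.
\end{proposition}

In the rest of this section we assume $\theta\to0$, and identify the Gaussian process for the queue lengths.

\step{The Ornstein--Uhlenbeck process} Put $\bar\mu_{ij}:=\bar R_{ij}$ for distinct $i,j\geqslant1$, and $\bar\mu_{i0}:=-(\bar R\one)_i$. Let $U$ solve
\begin{align}
\dd U_i(t)={}&(U(t)\bar R)_i\,\dd t+\sum_k(\varrho(t)R_k)_i\,\dd\Xi_k(t)+\sqrt{\lambda_i}\,\dd B_{0i}(t)\nonumber\\
&+\sum_{j\geqslant1,\,j\ne i}\sqrt{\varrho_j(t)\bar\mu_{ji}}\,\dd B_{ji}(t)-\sum_{j\geqslant0,\,j\ne i}\sqrt{\varrho_i(t)\bar\mu_{ij}}\,\dd B_{ij}(t).\label{SDE}
\end{align}
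The $B_{ij}$ are standard Brownian motions, and $U(0)$ is centered normal with covariance ${\rm diag}\,\varrho(0)$. The process $\Xi_k$ is the time integral of a centered stationary Gaussian process with covariance $\pi_k(1-\pi_k)\ee^{-q_k|t-s|}$. All these objects are independent.

Let $U^0$ be the solution without the terms $\Xi_k$. Substitution in the Lyapunov equation shows that $U^0(t)$ has covariance matrix ${\rm diag}\,\varrho(t)$. Take $s\leqslant t$, and let $\varphi_1,\Theta_1$ belong to $(s,g_1)$ and $\varphi_2,\Theta_2$ to $(t,g_2)$, as in Section 3.3. Then
\[
\Cov(U^0(s)g_1,U^0(t)g_2)=g_1^{\rm T}\,{\rm diag}\,\varrho(s)\,\ee^{\bar R(t-s)}g_2=\int\varphi_1\varphi_2W_\gamma(\pi)\dd\nu .
\]
Using variation of constants and \eqref{LIN} in the first line below, and conditioning on $X$ in the second,
\begin{align}
\Cov(U(s)g_1,U(t)g_2)&=\int\varphi_1\varphi_2W_\gamma(\pi)\dd\nu+\Cov(\Theta_1^{\rm lin},\Theta_2^{\rm lin}),\label{COVU}\\
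\Cov(M(s)g_1,M(t)g_2)&=\int\varphi_1\varphi_2\,\E W_\gamma(X)\dd\nu+\Cov(\Theta_1,\Theta_2).\label{COVM}
\end{align}
By Proposition \ref{PLIN}, these differ by at most $C\sqrt\theta\,\sigma^2$.

The process $Ug/\sigma$ is tight. Indeed, $U(t)g$ and the drift $U(t)\bar Rg$ have variance at most $C\sigma^2$ by \eqref{COVU}, and over a time $\delta$ the noise terms in \eqref{SDE} contribute a variance of at most $C\delta(\Lambda+V)$. Under \eqref{LIND}, Proposition \ref{PFCLT} now gives
\begin{equation}\label{OU}
\sigma^{-1}(M-\E M)g\approx\sigma^{-1}Ug
\end{equation}
for every sequence of matrices $g$ with entries in $[0,1]$ and a fixed number of columns. By Proposition \ref{PLIN}, $\E M$ can be replaced by $\varrho$ if
\begin{equation}\label{BIAS}
\theta\sum_kp_kF_k=o(\sigma).
\end{equation}

Suppose that $\min_kq_k\to\infty$. Because $|\varrho_i'|\leqslant Ca_i$, the function $r_k$ of \eqref{LIN}, extended by zero, has total variation at most $CF_k$. Convolution with the density $\frac12q_k\ee^{-q_k|u|}$ therefore changes it by at most $CF_k/q_k$ in $L^1$. Now replace $\Xi_k$ by a Brownian motion with variance parameter $2\pi_k(1-\pi_k)/q_k$. This changes \eqref{COVU} by at most $C\sum_kp_kF_k^2/q_k^2=o(\sigma^2)$, and the tightness argument still applies.

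\step{Necessity for the queue lengths alone} The converse in Proposition \ref{PFCLT} uses link traffic. In the loss model, with $\theta\to0$ and under \eqref{ND}, the total population $S:=M(T)\one$ is enough. Take $t=T$ and $g=\one$ in \eqref{LIN}. The matrix $R_k$ now has zero diagonal, and $\ee^{\bar Ru}\one\geqslant\ee^{-u}\one$. So $0\leqslant r_k\leqslant CF_k$, and $r_k\geqslant cF_k$ on $[T/2,T]$. The $k$-th term of \eqref{LIN} thus has variance at least $cp_k\tau_kF_k^2$. Also $\E S\geqslant c\Lambda$. By Proposition \ref{PLIN}, $\Var S=\E S+\Var\Theta$ is of exact order $\sigma^2$.

Suppose that \eqref{LIND} fails but $S$, standardized, tends to the standard normal law. In \eqref{BIG}, either the blocks with $Z_k=X_k$ or those with $Z_k=1-X_k$ carry at least half of the first sum. Write $\Theta^{\rm lin}/\sigma=Y+Y'$, where $Y$ collects the terms of those blocks. Then $Y$ and $Y'$ are independent, $\Var Y\geqslant c\varepsilon$, and $Y$ is bounded on one side, by $-C/\varepsilon$ or by $C/\varepsilon$.

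Given $X$, the variable $S$ is Poisson with mean $\Theta\leqslant C\sigma^2$. Moreover $(\Theta-\E S)/\sigma^2\to0$ and $(\Theta-\E S-\Theta^{\rm lin})/\sigma\to0$ in $L^2$. Hence, for real $z$,
\[
\E\,\ee^{{\rm i}z(S-\E S)/\sigma}=\ee^{-z^2\E S/(2\sigma^2)}\;\E\,\ee^{{\rm i}zY}\;\E\,\ee^{{\rm i}zY'}+o(1).
\]
Pass to a subsequence along which $\E S/\sigma^2$, and the laws and variances of $Y$ and $Y'$, converge. By Cram\'er's theorem, an independent summand of a normal variable is normal or constant. Being bounded on one side, the limit of $Y$ is constant. By Fatou's lemma, the limit law of $(S-\E S)/\sigma$ then has variance at most
\[
\lim\big(\E S/\sigma^2+\Var Y'\big)\leqslant\lim\Var S/\sigma^2-c\varepsilon,
\]
which is a contradiction. We summarize our findings.

\begin{proposition}\label{POU}
In the setting of Proposition \ref{PFCLT}, let $\theta\to0$.
\begin{itemize}
\item[(i)] If \eqref{LIND} holds, then so does \eqref{OU}. Under \eqref{BIAS}, one may center at $\varrho$ instead of $\E M$. If $\min_kq_k\to\infty$, one may take for $\Xi_k$ a Brownian motion with variance parameter $2\pi_k(1-\pi_k)/q_k$.
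\item[(ii)] In the loss model, under \eqref{ND}, $\Var S$ is of exact order $\sigma^2$, and the following are equivalent: condition \eqref{LIND}; the approximation \eqref{OU} for all $g$; and the convergence of $(S-\E S)/\sqrt{\Var S}$ to the standard normal law.
\end{itemize}
\end{proposition}

\section{Extensions, ramifications}

The cumulant bound does not rely on the blocks having two states. Let the $X_k$ be independent irreducible finite Markov chains, with arbitrary initial laws. Let an attempt on $(i,j)\in A_k$ at time $s$ succeed with probability $\chi_{ij}(X_k(s))$. This includes phase-type up- and down-times.

Let $P_t^{(k)}$ be the transition matrix of $X_k$ and $\pi^{(k)}$ its invariant law. The separation distance
\[
{\rm sep}_k(t):=\max_{x,y}\big(1-P^{(k)}_t(x,y)/\pi^{(k)}(y)\big)
\]
is nonincreasing and submultiplicative \cite{AD}. By its definition there is a stochastic matrix $\tilde P^{(k)}_t$ with
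\[
P_t^{(k)}(x,\cdot)=(1-{\rm sep}_k(t))\,\pi^{(k)}+{\rm sep}_k(t)\,\tilde P^{(k)}_t(x,\cdot).
\]
Choose $t_k>0$ with ${\rm sep}_k(t_k)\leqslant1/\ee$, and define $\sigma$ and $b$ using $\tau_k:=\min\{1,t_k\}$ and $p_k:=1$.

Given $X$, the itineraries again form a Poisson process with intensity $W_\gamma\nu$, where now $x_e$ is the success probability of attempt $e$. So the conditional cumulants of observables are still integrals of local functions. In the coupling, let $\xi_e$ have law $\pi^{(k)}$, and give $e$ an extra uniform mark. Call $e$ close to an earlier time $s$ if $\ee^{-\epsilon_e}<{\rm sep}_k(s(e)-s)$. If $e$ is close to its predecessor $e'$, use the uniform mark to draw $z_e^A$ from $\tilde P^{(k)}_{s(e)-s(e')}(z^A_{e'},\cdot)$. If $e$ has no predecessor and is close to time $0$, draw $z_e^A$ from the initial law multiplied by $\tilde P^{(k)}_{s(e)}$. In all other cases put $z^A_e:=\xi_e$.

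This produces the correct law. With all blocks declared active, the proof of \eqref{FACT} is unchanged. Since ${\rm sep}_k(t)\leqslant\ee^{1-t/t_k}$, \eqref{WIN} holds too. Hence the bounds of Proposition \ref{PCUM} remain valid for the cumulants and joint cumulants of observables.

We can no longer use positive correlations for tightness, so we assume $b\leqslant\sigma^{1-\eta}$ for some fixed $\eta>0$. The finite-dimensional distributions are treated as before. Take an observable with nonnegative weights and an integer $r\geqslant1+1/\eta$. For $\delta\geqslant\sigma^{-2}$, expressing moments in cumulants gives
\[
\E(\tilde H(s+\delta)-\tilde H(s))^{2r}\leqslant C_r\sum_{j=1}^r\delta^j(b/\sigma)^{2r-2j}\leqslant C_r\delta^2 .
\]
By Kolmogorov's criterion, the linear interpolation of $\tilde H$ on a grid with mesh between $\sigma^{-2}$ and $2\sigma^{-2}$ is tight in the space of continuous paths. Within a cell, $H$ is monotone and $\E H$ changes by at most $C\Lambda/\sigma^2\leqslant C$. So $\tilde H$ differs from its interpolation by at most the largest absolute grid increment plus $C/\sigma$, which tends to $0$ in probability.

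\begin{proposition}
For independent irreducible finite Markov blocks, with $\sigma$ and $b$ as defined in this section, Proposition \ref{PCUM}(ii) holds. If $T$ is fixed, $\sigma\to\infty$, and $b\leqslant\sigma^{1-\eta}$ for some fixed $\eta>0$, then $\tilde H\approx G$ for every sequence of vectors of observables of fixed dimension.
\end{proposition}

\section{Examples}

We return to two-state blocks. The first example recovers the known theorem. The second shows where that theorem stops being valid as the graph grows.

\subsection{A fixed network with accelerated links}

Fix an irreducible open network that starts empty, with $q_k>0$ and $0<\pi_k<1$. Multiply $\lambda$ and $a$ by $N$, and the $q_k$ by $N^\alpha$, where $\alpha>0$. Then
\[
\sigma^2\asymp N+N^{2-\alpha},\qquad b\asymp1+N^{1-\alpha},\qquad\theta\asymp N^{-\alpha},\qquad\theta\sum_kp_kF_k\asymp N^{1-\alpha}.
\]
So \eqref{LIND} and \eqref{BIAS} hold, and Proposition \ref{POU}(i) applies with $g$ the identity matrix, fluid centering and Brownian $\Xi_k$. This is the limit theorem of \cite{MSB}, in all three regimes $\alpha<1$, $\alpha=1$ and $\alpha>1$. To match the noise terms, note that the functions $x_k-\pi_k$ are orthogonal eigenfunctions of the background generator, with eigenvalues $-q_k$. The deviation matrix used in \cite{MSB} therefore multiplies them by $1/q_k$.

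Stationarity of the links is not needed in this example. Any version of $X$ can be coupled to the stationary one after a time with mean $O(N^{-\alpha})$. By \eqref{REP}, this changes an observable by $O(N^{1-\alpha})=o(\sigma)$ in expected supremum norm.

\subsection{Symmetric loss network on a regular graph}

Take a simple $d$-regular graph on $n$ nodes, with $d\geqslant2$; rings, tori and complete graphs are examples. Each edge is a bidirectional link and forms its own block, with $\pi_k=\frac12$ and $q_k=q\geqslant0$. Let $f_{ij}=1$, $\lambda_i=a/2$, $\mu_{i0}=\frac12$, and $\mu_{ij}=1/(2d)$ for neighbors $i,j$. The network starts empty, and $n,d,q,a$ may all depend on $N$. With $a_i=a$ we have $F_k=a/d$ and
\[
\theta=\frac1{d(1+q)},\qquad\sigma^2=na\Big(1+\frac{a\theta}4\Big),\qquad\frac{(\tau_kF_k)^2}{\sigma^2}\leqslant\frac{4\theta}n,\qquad\theta\sum_kp_kF_k=\frac{na\theta}4 .
\]
Assume that $na\to\infty$ and $n/\theta\to\infty$. Then $\sigma\to\infty$ and \eqref{LIND} holds. Condition \eqref{BIAS} becomes
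\begin{equation}\label{SIZE}
na\theta^2=o(1+a\theta),
\end{equation}
and under our assumptions this forces $\theta\to0$. We now show that neither $\theta\to0$ nor \eqref{SIZE} can be weakened, by bounding the errors in the mean and the variance of $S=M(T)\one$ from below.

For a finite set $E$ of attempts, put $Y_E:=\prod_{e\in E}(2X_e-1)$. Then $\E Y_E$ is a product over blocks. A block with an odd number of attempts contributes $0$, and one with attempts at $t_1<\cdots<t_{2j}$ contributes $\exp(-q\sum_i(t_{2i}-t_{2i-1}))$. If $E$ and $E'$ are disjoint and both even on a block, then the union of the intervals $(t_{2i-1},t_{2i}]$ for $E\cup E'$ is the symmetric difference of the unions for $E$ and $E'$. This gives Griffiths' inequalities for the present case:
\begin{equation}\label{GKS}
\E Y_E\geqslant0,\qquad\Cov(Y_E,Y_{E'})\geqslant0 .
\end{equation}
An itinerary counted by $S$ consists of transfers only, so $W_\gamma(X)=2^{-L}\sum_EY_E$, where $E$ runs over the subsets of its attempts. The empty set gives $W_\gamma(\pi)$, and the singletons give $W_\gamma^{\rm lin}$. By \eqref{GKS}, both $\E S-\varrho(T)\one$ and $\Var\Theta-\Var\Theta^{\rm lin}$ are integrals of sums of nonnegative terms. We keep only itineraries with $L=2$. For each route, their $\nu$-density is at least $\frac12a(2d)^{-2}\ee^{-T}$.

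For the mean, keep the $nd$ routes $i\to j\to i$. Each contributes the term $\frac14\ee^{-q(s_2-s_1)}$, whose time integral is at least $c/(1+q)$. Hence
\begin{equation}\label{LB1}
\E S-\varrho(T)\one\geqslant c\,na\theta .
\end{equation}
For the variance, keep the pairs of itineraries that follow the same route $i\to j\to l$, with $l\ne i$. There are $nd(d-1)$ such routes. Each contributes $\frac1{16}\ee^{-q|s_1-s_1'|-q|s_2-s_2'|}$, whose time integral is at least $c/(1+q)^2$. So $\Var\Theta-\Var\Theta^{\rm lin}\geqslant c\,na^2\theta^2$. Combined with \eqref{COVU}, \eqref{COVM} and \eqref{LB1}, this gives
\begin{equation}\label{LB2}
\Var S-\Var(U(T)\one)\geqslant c\,\theta\sigma^2 .
\end{equation}

By Proposition \ref{PFCLT}, $(S-\E S)/\sigma$ is asymptotically normal with variance $\Var S/\sigma^2$. So \eqref{LB2} rules out \eqref{OU} unless $\theta\to0$. Furthermore, $(S-\E S)/\sigma$ is bounded in $L^2$, so all its limit points have mean zero. Centering at $\varrho$ can therefore produce centered limits only if $\E S-\varrho(T)\one=o(\sigma)$. By \eqref{LB1}, this requires \eqref{SIZE}. Together with Propositions \ref{PFCLT} and \ref{POU}, we obtain the following classification.

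\begin{proposition}\label{PREG}
For the networks of this subsection, assume $na\to\infty$ and $nd(1+q)\to\infty$.
\begin{itemize}
\item[(i)] The Gaussian approximation $\tilde H\approx G$ holds for all observables.
\item[(ii)] The approximation \eqref{OU} holds for all $g$ if and only if $d(1+q)\to\infty$.
\item[(iii)] The approximation $\sigma^{-1}(M-\varrho)g\approx\sigma^{-1}Ug$ holds for all $g$ if and only if \eqref{SIZE} holds.
\end{itemize}
In particular, let $d$ be fixed, $a=N$ and $q=N^\alpha$ with $\alpha>0$. Then the Ornstein--Uhlenbeck approximation with fluid centering and Brownian noise is valid if and only if
\[
n=o\big(N^{\max\{\alpha,\,2\alpha-1\}}\big).
\]
\end{proposition}

\begin{remark}
Two cases with fixed $q$ and $n\to\infty$ show the role of the degree. On the complete graph with $na\to\infty$, \eqref{OU} always holds, and fluid centering is allowed precisely when $a=o(n)$. On a ring with fixed $a$, the fluctuations are Gaussian of order $\sqrt n$. However, by \eqref{LB1} and \eqref{LB2}, the fluid approximation underestimates the mean of $S$, and \eqref{SDE} its variance, by amounts of order $n$.\hfill$\Diamond$
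\end{remark}

\section{Concluding remarks}

In the setting of Section 2, and for non-degenerate networks, Gaussian behavior is governed by the Lindeberg condition \eqref{LIND}, whatever the size of the graph. The Ornstein--Uhlenbeck form of the limit and the fluid centering are separate properties, and each of them can fail on a large graph.

Several questions are left open. (i)~Our constants grow with $T$, so the results do not cover the stationary queue lengths. (ii)~The normalization $\sigma$ belongs to the network as a whole. A statistic with much smaller variance, such as one queue in a large network, has a zero limit on this scale. (iii)~We proved that $\theta\to0$ and \eqref{BIAS} are necessary only for the symmetric networks of Section 6.2. Exact criteria for general graphs would have to take into account how often a client returns to the same block.

\end{document}
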